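# When Is Larger Better? Tight Convergence Factors for Variance Reduction with Averaged Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** VR-SGD and Prox-SVRG both take the average of an epoch as the next snapshot. The former starts the next epoch from the last iterate, and the latter from the average. We determine the worst-case per-epoch convergence factor of both methods on strongly convex problems, up to absolute constants, for every learning rate $\eta\le 1/L$ and every epoch length $m\ge 1/(\eta\mu)$. Let $\kappa=L/\mu$. With the best learning rate, the factor is of order $\kappa/m$ for quadratic objectives, $(\kappa/m)^{2/3}$ for quadratic losses with a convex regularizer, and $\min\{(\kappa/m)^{1/2},\kappa/m^{2/3}\}$ for general smooth losses. Larger learning rates are always better only on the first class. On the others, the factor is at least of order $\eta L$, however long the epoch. All lower bounds come from one-dimensional problems. The main one has a derivative shaped like an infinite staircase, and shows that the familiar rate $\sqrt{\kappa/m}$ cannot be improved when $m\le\kappa^3$. Our upper bounds for VR-SGD need no assumption relating the last iterate to the average.

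## 1 Introduction

We study the regularized finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where each $f_i$ is convex and $L$-smooth, $g$ is convex, and $F$ is $\mu$-strongly convex. In ridge regression the whole objective is quadratic. In elastic-net regression the losses are quadratic but the regularizer is not. In most classification problems the losses are not quadratic either. We show that these three kinds of structure lead to different worst-case rates and call for different learning rates.

### 1.1 Variance Reduction with Averaged Snapshots

SVRG [1] works in epochs of $m$ steps. Given a snapshot $w$ and a starting point $x_0$, an epoch computes $\nabla f(w)$, draws independent uniform indices $i_k$, and sets

$$z_{k+1}=x_k-\eta\big[\nabla f_{i_k}(x_k)-\nabla f_{i_k}(w)+\nabla f(w)\big],\qquad x_{k+1}=\operatorname{prox}_{\eta g}(z_{k+1}). \tag{2}$$

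Prox-SVRG [2] uses the average of $x_1,\dots,x_m$ as both the next snapshot and the next starting point. Shang's VR-SGD [3], [4] keeps this snapshot but continues from $x_m$.

On the basis of experiments, [3] argues that VR-SGD profits from large learning rates such as $3/(7L)$, is robust to the choice of $\eta$, and is faster than Prox-SVRG. We ask how far these claims, and the rate proved in [3], can be pushed in the worst case.

### 1.2 Known Convergence Factors

We use the dimensionless parameters

$$h=\eta L,\qquad a=\eta\mu,\qquad \tau=\eta\mu m,\qquad r=\kappa/m=h/\tau. \tag{3}$$

For $h<1/4$, Xiao and Zhang [2] bound the per-epoch factor of the expected objective gap of Prox-SVRG by

$$\frac{1}{\tau(1-4h)}+\frac{4h(m+1)}{m(1-4h)}. \tag{4}$$

For VR-SGD, let $x_0^s$ be the starting point of epoch $s$ and $\tilde x^{s-1}$ its snapshot. Assumption 3 of [3] postulates a constant $K$, expected there to be much smaller than $m$, such that

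$$\mathbb E[F(x_0^s)-F(x^*)]\le K\,\mathbb E[F(\tilde x^{s-1})-F(x^*)]\quad\text{for all }s. \tag{5}$$

Under (5) and $h<1/3$, Theorem 6 of [3] gives the factor

$$\frac{2h(m+K)}{m(1-3h)}+\frac{K(1-h)}{\tau(1-3h)}. \tag{6}$$

Both bounds need $\tau>1$. Both are at best of order $h+1/\tau$, whose minimum over $\eta$ is of order $\sqrt{\kappa/m}$. To our knowledge, no matching lower bound was known for either method.

### 1.3 Our Contributions

- We determine the worst-case factor of both methods for all $h\le1$ and $\tau\ge1$ (Theorem 1). On general problems, the order $h+1/\tau$ is correct when $h\tau\ge1$. It is too pessimistic when $h\tau\ll1$ and $\tau\gg1$.
- We show that the best achievable factors are $r$, $r^{2/3}$ and $r^{1/2}$ for the three kinds of problems above, the last when $m\le\kappa^3$. This gives the exact leading constants $1$, $3/2$ and $2$ in the number of effective passes when $n\gg\kappa$.
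- We locate the advantage of starting from the last iterate. On general problems VR-SGD has a polynomially wider range of optimal learning rates than Prox-SVRG, but the additional rates are the *small* ones. On quadratics its factor can be polynomially worse.
- We remove assumption (5). We also show that on a two-dimensional quadratic it requires $K\gtrsim hm$, which makes (6) vacuous for large $\kappa$.

## 2 Preliminary and Related Work

The norm $\|\cdot\|$ is Euclidean, $\|x\|_A^2=\langle x,Ax\rangle$, and $x_\pm=\max\{\pm x,0\}$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. With $x^*$ the minimizer of $F$, put

$$\Delta(x)=F(x)-F(x^*),\qquad B(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle .$$

### 2.1 Basic Assumptions

**Assumption 1 (Smoothness).** Every $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

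**Assumption 2 (Strong convexity).** The function $g$ is proper, closed and convex, and $F$ is $\mu$-strongly convex.

Unless stated otherwise, the parameters satisfy

$$8\le\kappa\le n,\qquad h\le1,\qquad\tau\ge1. \tag{7}$$

In particular, $a\le1/8$ and $m\ge8$.

Optimality of $x^*$ gives $0\le B\le\Delta$ and $\mu\|x-x^*\|^2\le2\Delta(x)$. For a uniform index $i$, Theorem 2.1.5 of [5] gives

$$\begin{aligned}\mathbb E\|\nabla f_i(x)-\nabla f_i(y)\|^2&\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\\ \mathbb E\|\nabla f_i(x)-\nabla f_i(x^*)\|^2&\le2LB(x).\end{aligned} \tag{8}$$

> **Algorithm 1: VR-SGD and Prox-SVRG**
>
> **Input:** $\eta$, $m$, $S$, and $x_0^1=\tilde x^0\in\operatorname{dom}g$.
>
> For $s=1,\dots,S$:
> 1. Run (2) from $x_0^s$ with $w=\tilde x^{s-1}$, obtaining $x_1^s,\dots,x_m^s$.
> 2. Set $\tilde x^s=\frac1m\sum_{k=1}^m x_k^s$.
> 3. Set $x_0^{s+1}=x_m^s$ (VR-SGD) or $x_0^{s+1}=\tilde x^s$ (Prox-SVRG).

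The VR-SGD version is Option II of Algorithm 2 in [3]. The explicit gradient step that [3] uses for a smooth regularizer is the case $g=0$, after the regularizer is added to every $f_i$. As in the linear-rate theorems of [2] and [3], we measure the error at $\tilde x^S$.

### 2.2 Related Work

An averaged snapshot with a last-iterate start already appears in SVRG++ [6], where the epoch length doubles. Free-SVRG [7] uses a weighted average. Hannah et al. [8] optimized a bound of the form (4) and obtained the factor $O(\sqrt{\kappa/m})$. For smooth problems, S2GD [9] favors late iterates and reaches $O((\kappa/m)\log(m/\kappa))$. The upper bound $O(\kappa/m)$ for an averaged SVRG on quadratics is due to Kahalé [10].

Oracle lower bounds for finite sums appear in [8], [11]–[13]. They apply to large classes of algorithms, so they do not describe the dependence on $\eta$. They also do not separate the three exponents found here.

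Our upper bounds split the error into a transient and a noise term, as is standard for averaged least-squares SGD [14]–[16]. The bias of constant-step averaging outside the quadratic case is studied in [17], and [18] shows that it can be of order $\sqrt\eta$ for non-smooth dynamics. Lemma 6 below uses this effect. The new ingredients are a feedback between noise and transient over two epochs, and a function that sustains this feedback at every scale.

## 3 Worst-Case Convergence Factors

### 3.1 The Main Result

Fix $n,L,\mu$. We consider four classes of problems satisfying Assumptions 1 and 2, in arbitrary dimension:

- $\mathcal Q$: quadratic $f_i$ and $g=0$;
- $\mathcal R$: quadratic $f_i$ and any $g$;
- $\mathcal S$: any $f_i$ and $g=0$;
- $\mathcal G$: any $f_i$ and any $g$.

For a given method and given $\eta,m$, the worst-case factor on a class $\mathcal F$ is

$$\rho(\mathcal F)=\limsup_{S\to\infty}\ \sup\left(\frac{\mathbb E\,\Delta(\tilde x^S)}{\Delta(\tilde x^0)}\right)^{1/S}, \tag{9}$$

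where the supremum is over problems in $\mathcal F$ and initial points $\tilde x^0\ne x^*$.

**Theorem 1 (Tight factors).** *Assume (7), and define $\bar\rho$ by the following table.*

| Class | VR-SGD | Prox-SVRG |
|---|---|---|
| $\mathcal Q$ | $e^{-2\tau}+\dfrac{\sqrt h}{\tau}$ | $\dfrac1{\tau^2}+\dfrac h\tau$ |
| $\mathcal R$ | $e^{-2\tau}+h+\dfrac{\sqrt h}{\tau}$ | $\dfrac1{\tau^2}+h$ |
| $\mathcal S$ and $\mathcal G$ | $e^{-2\tau}+h+\dfrac{\sqrt{h\min\{\tau,\kappa\}}}{\tau}$ | $\dfrac1{\tau^2}+h+\dfrac{\sqrt{h\min\{\tau,\kappa\}}}{\tau}$ |

*Then $\rho\asymp\bar\rho$ in every case. More precisely, there are absolute constants $C,c>0$ such that:*

*(a) Every problem in the class satisfies $\mathbb E\Delta(\tilde x^S)\le C^S\bar\rho^{\,S-1}\Delta(\tilde x^0)$ for all $S\ge1$.*

*(b) Some one-dimensional problem in the class, with some initial point, satisfies $\limsup_{S}(\mathbb E\Delta(\tilde x^S))^{1/S}\ge c\bar\rho$.*

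Parts (a) and (b) are proved in Sections 4 and 5. The following informal picture explains the terms.

A snapshot with gap $\Delta$ leaves the iterates fluctuating at a distance $\sigma$ from $x^*$, where $\mu\sigma^2\approx h\Delta$. On $\mathcal Q$ these fluctuations are centered and average out. On the other classes they need not be centered, which gives the term $h$.

The fluctuation also displaces the next starting point. The next epoch forgets this displacement after a fraction $1/\tau$ of its steps, so its average moves by about $\sigma/\tau$. On a quadratic this costs $\mu\sigma^2/\tau^2$, and the factor over two epochs is $h/\tau^2$. If $F$ is nearly linear between $\sigma/\tau$ and $\sigma$, it costs $\mu\sigma^2/\tau$. The factor over two epochs is then $h/\tau=\kappa/m$, *whatever the learning rate*.

### 3.2 The Best Learning Rates

**Corollary 1 (Optimal tuning).** *Let $8\le\kappa\le n$ and $m\ge3\kappa$. The table gives the order of $\inf_{0<\eta\le1/L}\rho$, which is the same for both methods, and values of $h=\eta L$ that attain this order.*

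| Class | Best factor | VR-SGD | Prox-SVRG |
|---|---|---|---|
| $\mathcal Q$ | $r$ | $h=1$ | $r^{1/2}\le h\le1$ |
| $\mathcal R$ | $r^{2/3}$ | $h=r^{2/3}$ | $h=r^{2/3}$ |
| $\mathcal S,\mathcal G$, $m\le\kappa^3$ | $r^{1/2}$ | $r\ln(1/r)\le h\le r^{1/2}$ | $r^{3/4}\le h\le r^{1/2}$ |
| $\mathcal S,\mathcal G$, $m>\kappa^3$ | $\kappa/m^{2/3}$ | $h=\kappa/m^{2/3}$ | $h=\kappa/m^{2/3}$ |

The proof is in Appendix B.

On $\mathcal Q$, the factor of VR-SGD is of order $e^{-2h/r}+r/\sqrt h$, which decreases in $h$. Here "larger is better" is correct. On the other classes, a fixed rate such as $3/(7L)$ keeps the factor bounded away from zero as $m\to\infty$.

Neither starting rule dominates the other. At $h=r\ln(1/r)$, VR-SGD has factor $O(\sqrt r)$ on all four classes, while Prox-SVRG has factor of order $1/\ln^2(1/r)$. At $h=\sqrt r$ on $\mathcal Q$, the two factors are of order $r^{3/4}$ and $r$, respectively.

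### 3.3 Complexity Analysis

An epoch costs $1+m/n$ effective passes if the snapshot gradients are stored. The asymptotic number of passes per unit of $\ln(1/\epsilon)$, under the best tuning, is therefore

$$\Pi=\inf\left\{\frac{1+m/n}{\ln(1/\rho)}:\ m\ge1,\ 0<\eta\le1/L,\ \rho<1\right\}.$$

**Corollary 2 (Effective passes).** *Let $n/\kappa\to\infty$ with $\kappa\ge8$ and $n\le\kappa^3$. For both methods,*

$$\Pi=\frac{c_*+o(1)}{\ln(n/\kappa)},$$

*where $c_*=1$ on $\mathcal Q$, $c_*=3/2$ on $\mathcal R$, and $c_*=2$ on $\mathcal S$ and $\mathcal G$.*

The proof is in Appendix B. For comparison, the general lower bound in [8, Appendix B] corresponds to the constant $1/2$, and (4) gives the upper bound $2$.

### 3.4 Extensions

The next two results are proved in Appendix C.

**Corollary 3 (The constant in (5)).** *Assume (7) and $m\ge8/h^2$. There is a two-dimensional problem in $\mathcal Q$, with strong convexity modulus exactly $\mu$, on which (5) forces $K\gtrsim hm$. For $h<1/3$, the factor (6) is then $\gtrsim\kappa$.*

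**Corollary 4 (Suffix averaging).** *Assume (7). If VR-SGD averages only the last $\lceil m/2\rceil$ iterates of each epoch, then $\rho(\mathcal G)\lesssim h+e^{-\tau/4}$.*

Suffix averaging is taken from [19]. For large $m/\kappa$, the choice $\tau=4\ln(m/\kappa)$ recovers the order $r\ln(1/r)$ of S2GD. The exponents $2/3$ and $1/2$ are therefore caused by averaging over the whole epoch.

## 4 Convergence Analysis

In this section we prove Theorem 1(a). Fix one epoch and condition on its starting point $x_0$ and snapshot $w$. Put $P=\mu\|x_0-x^*\|^2$.

Let $y_k$ be the iterates of (2) with the same snapshot and indices but with $y_0=x^*$, and let $u_k=x_k-y_k$. A bar denotes the average over $k=1,\dots,m$. From now on,

$$\theta=e^{-2\tau}\ \text{ for VR-SGD},\qquad\theta=\tau^{-2}\ \text{ for Prox-SVRG}.$$

The first lemma lets us use the strong convexity of $F$ without assigning it to $f$ or $g$.

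**Lemma 1 (Proximal contraction).** *Let $x=\operatorname{prox}_{\eta g}(z)$, $x'=\operatorname{prox}_{\eta g}(z')$, $u=x-x'$, and $0<c\le2$. Then*

$$\|u\|^2-c\eta\langle\nabla f(x)-\nabla f(x'),u\rangle\le(1+a)^{-c}\|z-z'\|^2 .$$

*Proof.* We may assume $u\neq0$. Put

$$\alpha=\frac{\eta\langle\nabla f(x)-\nabla f(x'),u\rangle}{\|u\|^2},\qquad\beta=\frac{\langle z-z'-u,u\rangle}{\|u\|^2}.$$

We have $z-x\in\eta\,\partial g(x)$ and $z'-x'\in\eta\,\partial g(x')$. Monotonicity gives $\alpha,\beta\ge0$, and strong monotonicity of $\partial F$ gives $\alpha+\beta\ge a$. By Cauchy–Schwarz, $\|z-z'\|\ge(1+\beta)\|u\|$. Since $1-c\alpha\le(1+\alpha)^{-c}$, the left side is at most $(1+\alpha)^{-c}(1+\beta)^{-2}\|z-z'\|^2$. Now use $c\le2$ and $(1+\alpha)(1+\beta)\ge1+a$. ∎

### 4.1 The Effect of the Snapshot

**Lemma 2 (Noise bound).** *We have*

$$\frac1m\sum_{k=1}^m\mathbb E\Delta(x_k)\le\frac{2P}\tau+24hB(w). \tag{10}$$

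*Moreover, $\mu\mathbb E\|y_k-x^*\|^2\le24hB(w)$ for all $k$, and $\mathbb EB(\bar y)\le24hB(w)$. On $\mathcal Q$ we also have $\mathbb EB(\bar y)\le50(h/\tau)B(w)$.*

*Proof.* Let $z^*=x^*-\eta\nabla f(x^*)$, so that $x^*=\operatorname{prox}_{\eta g}(z^*)$. Put $Z_k=\|z_k-z^*\|^2$ and $e=x_k-x^*$. Then $z_{k+1}-z^*=e-\eta(d_{i_k}-\zeta_{i_k})$, where

$$d_i=\nabla f_i(x_k)-\nabla f_i(x^*),\qquad\zeta_i=\nabla f_i(w)-\nabla f_i(x^*)-\nabla f(w)+\nabla f(x^*).$$

The vector $\zeta_i$ is centered, and $\mathbb E\|\zeta_i\|^2\le2LB(w)$ by (8). Let $\mathbb E_k$ denote expectation over $i_k$. Using $\|d-\zeta\|^2\le\frac32\|d\|^2+3\|\zeta\|^2$, then (8) and $h\le1$, we obtain

$$\mathbb E_kZ_{k+1}\le\|e\|^2-\frac\eta2\langle\nabla f(x_k)-\nabla f(x^*),e\rangle+6\eta hB(w). \tag{11}$$

For $k\ge1$ let $g_k=(z_k-x_k)/\eta\in\partial g(x_k)$. Then $Z_k\ge\|e\|^2+2\eta\langle g_k+\nabla f(x^*),e\rangle$, and this inner product is nonnegative. Also $\langle\nabla f(x_k)+g_k,e\rangle\ge\Delta(x_k)$. Hence

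$$\mathbb E_kZ_{k+1}\le Z_k-\frac\eta2\Delta(x_k)+6\eta hB(w).$$

Sum over $k=1,\dots,m$, defining $z_{m+1}$ with one extra index. Together with $\mathbb EZ_1\le\|x_0-x^*\|^2+6\eta hB(w)$ from (11), this proves (10). Applying (10) to $y$, and using $B\le\Delta$ and convexity, gives $\mathbb EB(\bar y)\le24hB(w)$.

Next apply Lemma 1 with $c=1/2$ to (11). Since $(1+a)^{-1/2}\le1-a/4$,

$$\mathbb EZ_{k+1}\le(1-a/4)\mathbb EZ_k+6\eta hB(w)\qquad(k\ge1).$$

For the run from $x^*$ this gives $\mathbb E\|y_k-x^*\|^2\le\mathbb EZ_k\le24hB(w)/\mu$.

On $\mathcal Q$, translate so that $x^*=0$. Let $A_i$ and $A$ be the Hessians of $f_i$ and $f$. Then $y_{k+1}=(I-\eta A)y_k-\eta\varepsilon_k$, where the $\varepsilon_k=(A_{i_k}-A)(y_k-w)$ are martingale differences. Therefore

$$m\bar y=-\sum_{j=0}^{m-1}A^{-1}\big[I-(I-\eta A)^{m-j}\big]\varepsilon_j,\qquad\mathbb E\|\bar y\|_A^2\le\frac1{\mu m^2}\sum_{j=0}^{m-1}\mathbb E\|\varepsilon_j\|^2 .$$

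We have $\mathbb E\|\varepsilon_j\|^2\le L\,\mathbb E\|y_j-w\|_A^2\le4L(\mathbb EB(y_j)+B(w))$. By (10) the last sum is at most $100LmB(w)$. Thus $\mathbb EB(\bar y)\le50(\kappa/m)B(w)$. ∎

### 4.2 The Effect of the Starting Point

**Lemma 3 (Transient bound).** *We have $\mathbb E\|u_k\|^2\le2e^{-ak/2}\|u_0\|^2$ for all $k$, and*

$$\mu\mathbb E\|u_m\|^2\lesssim\Big(e^{-2\tau}+\frac{\sqrt h}\tau\Big)P,\qquad\mu\mathbb E\|\bar u\|^2\le\frac{32P}{\tau^2}.$$

*If $f$ is quadratic with Hessian $A$, then $\mathbb E\|\bar u\|_A^2\le100P/\tau^2$ for every $g$.*

*Proof.* Let $z_k'$ be the points in (2) for the run $y$. The snapshot terms cancel in $z_{k+1}-z'_{k+1}$, so (8) gives

$$\mathbb E_k\|u_{k+1}\|^2\le\mathbb E_k\|z_{k+1}-z_{k+1}'\|^2\le\|u_k\|^2-(2-h)\eta\langle\nabla f(x_k)-\nabla f(y_k),u_k\rangle. \tag{12}$$

Let $q=(1+a)^{-(2-h)}$. For $k\ge1$, Lemma 1 bounds the right side by $q\|z_k-z_k'\|^2$. For $k=0$ it is at most $\|u_0\|^2$. Since $q\ge1/2$, we get $\mathbb E\|u_k\|^2\le2q^k\|u_0\|^2$. The first claim follows from $q\le e^{-a/2}$. The bound on $\bar u$ follows from Minkowski's inequality and $\sum_{k\ge1}e^{-ak/4}\le4/a$.

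If $h\tau\le1$, then $\ln(1+a)\ge a-a^2/2$ gives $q^m\le e^{-2\tau+(h+a)\tau}\le e^2e^{-2\tau}$. If $h\tau>1$, then $q^m\le e^{-\tau/2}\lesssim\tau^{-3/2}\le\sqrt h/\tau$. This proves the bound on $u_m$.

For quadratic $f$, summing (12) gives $\eta\sum_{k\ge j}\mathbb E\|u_k\|_A^2\le\mathbb E\|u_j\|^2$. Split the indices into blocks of length $T=\lceil1/a\rceil\le2/a$. On the block starting at $lT$, Cauchy–Schwarz gives

$$\sum_k\big(\mathbb E\|u_k\|_A^2\big)^{1/2}\le\Big(\frac T\eta\,\mathbb E\|u_{lT}\|^2\Big)^{1/2}\le\frac2a\,e^{-l/4}\sqrt P .$$

The sum over $l\ge0$ is at most $10\sqrt P/a$. Minkowski's inequality finishes the proof. ∎

### 4.3 Proof of Theorem 1(a)

Let $B_s=\mathbb EB(\tilde x^s)$ and $P_s=\mu\mathbb E\|x_0^{s+1}-x^*\|^2$. Put $\chi=h/\tau$ on $\mathcal Q$ and $\chi=h$ otherwise. Put $\nu=1$ on $\mathcal Q$ and $\mathcal R$, and $\nu=\min\{\tau,\kappa\}$ on $\mathcal S$ and $\mathcal G$. We claim that

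$$B_s\lesssim\chi B_{s-1}+\frac\nu{\tau^2}P_{s-1},\qquad P_s\lesssim hB_{s-1}+\Big(\theta+\frac{\sqrt h}\tau\Big)P_{s-1}. \tag{13}$$

The second inequality follows from Lemmas 2 and 3, because the next starting point is $y_m+u_m$ or $\bar y+\bar u$.

For quadratic $f$, the first inequality follows from the same lemmas and $B(\bar x)\le2B(\bar y)+\|\bar u\|_A^2$. For general $f$, smoothness and $\|\nabla B\|^2\le2LB$ give $B(\bar x)\le2B(\bar y)+L\|\bar u\|^2$. This proves the first inequality with $\kappa$ in place of $\nu$, and (10) proves it with $\tau$ in place of $\nu$.

Let $\Gamma=\sqrt{h\nu}/\tau\le1$, $\omega=\Gamma/h$, and $\Psi_s=B_s+\omega P_s$. Since $\omega h=\nu/(\tau^2\omega)=\Gamma$, (13) yields

$$\Psi_s\lesssim(\chi+\theta+\Gamma)\Psi_{s-1}.$$

We have $\Psi_0\le(1+2\omega)\Delta(\tilde x^0)$. By (10), $\mathbb E\Delta(\tilde x^S)\le(2/(\tau\omega)+24h)\Psi_{S-1}$. The product of these two coefficients is

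$$2\sqrt{h/\nu}+24h+4/\tau+48\Gamma\le78.$$

Finally, $\chi+\theta+\Gamma\lesssim\bar\rho$ in every case except Prox-SVRG on $\mathcal Q$. Here we use $h/\tau\le\sqrt h/\tau\le h+\tau^{-2}$. In the remaining case, $B=\Delta$ and $P_s\le2B_s$, so (13) directly gives $B_s\lesssim(h/\tau+\tau^{-2})B_{s-1}$. ∎

## 5 Hard Instances

In this section we prove Theorem 1(b). Each entry of the table has at most three terms, so it suffices to find an instance for each term. We use the inclusions $\mathcal Q\subset\mathcal R$ and $\mathcal Q\subset\mathcal S\subset\mathcal G$. Every lower bound on $\rho$ below is witnessed by a single instance.

All instances are one-dimensional with $x^*=0$, so $\Delta(x)\ge\mu x^2/2$. Each random instance has a set $I$ of $pn$ distinguished components. The variables $\xi_k=\mathbf 1\{i_k\in I\}$ are independent Bernoulli($p$) variables. Since $n\ge\kappa$, we can choose $p$ in any closed subinterval of $[0,1]$ of length at least $1/\kappa$. We also put $t=\lceil1/(8a)\rceil$, so that

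$$\frac1{8a}\le t\le\frac1{4a}\le m.$$

### 5.1 Quadratic Objectives

**Lemma 4 (One epoch on a quadratic).** *Take $p\in[1/\kappa,2/\kappa]$ and $f_i(x)=\mathbf 1\{i\in I\}\,\mu x^2/(2p)$. For every $x_0$ and $w$,*

$$\mathbb E\bar x^2\ge\frac{x_0^2}{4\tau^2},\qquad\mathbb Ex_m^2\ge\frac{hw^2}{100}.$$

*If $x_0=w$, then also $\mathbb E\bar x^2\gtrsim(h/\tau)w^2$.*

*Proof.* The sampled curvature $\alpha_k=\mu\xi_k/p$ is at most $L$. It has mean $\mu$ and variance $V\in[3\mu L/8,\mu L]$. With $Q=1-a$, the iteration is

$$x_{k+1}=Qx_k-\eta(\alpha_k-\mu)(x_k-w).$$

Thus $\mathbb Ex_k=Q^kx_0$ and $|\mathbb E\bar x|=Q(1-Q^m)|x_0|/\tau\ge|x_0|/(2\tau)$. This proves the first bound.

By orthogonality of the noise terms,

$$\mathbb Ex_m^2=Q^{2m}x_0^2+\eta^2V\sum_{j=0}^{m-1}Q^{2(m-1-j)}\,\mathbb E(x_j-w)^2 .$$

Keep the last $t$ terms, and use $\mathbb E(x_j-w)^2\ge(Q^jx_0-w)^2\ge w^2/2-Q^{2j}x_0^2$. Since $\eta^2VtQ^{-2}\le1$, the total coefficient of $x_0^2$ is nonnegative. Since $Q^{2t}\ge1/2$, the coefficient of $w^2$ is at least $\eta^2Vt/4\ge3h/256$. This proves the second bound.

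If $x_0=w$, the same orthogonality gives

$$\operatorname{Var}\bar x\ge\frac{Vw^2}{\mu^2m^2}\sum_{j=0}^{m-1}(1-Q^{m-j})^2(1-Q^j)^2 .$$

At least $m/4$ indices lie in $[m/4,3m/4]$, and each contributes at least $(1-e^{-1/4})^4$ to the sum. Hence $\operatorname{Var}\bar x\gtrsim(\kappa/m)w^2$. ∎

For Prox-SVRG, iterating Lemma 4 gives $\rho(\mathcal Q)\gtrsim\tau^{-2}+h/\tau$. For VR-SGD it gives

$$\mathbb E(\tilde x^{s+2})^2\ge\frac{h}{400\tau^2}\,\mathbb E(\tilde x^s)^2,$$

so $\rho(\mathcal Q)\ge\sqrt h/(20\tau)$.

The instance $f_i(x)=\mu x^2/2$ shows that, for both methods and every $\tau>0$,

$$\rho(\mathcal Q)\ge(1-a)^{2m}\ge e^{-2\tau-2a\tau}. \tag{14}$$

This is $\gtrsim e^{-2\tau}$ if $h\tau\le1$. If $h\tau>1$, then $e^{-2\tau}\le\tau^{-3/2}\le\sqrt h/\tau$. This proves part (b) for $\mathcal Q$. In particular, $\rho\gtrsim\theta$ on every class.

### 5.2 Asymmetric Objectives

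Let $b(x)=\mu x$ for $x\ge0$ and $b(x)=2\mu x$ for $x<0$. Let $\psi$ be nondecreasing, $(L/4)$-Lipschitz, and zero on $(-\infty,0]$. Take $p\in[1/\kappa,1/2]$, and define a problem in $\mathcal S$ by

$$f_i'(x)=b(x)+\mathbf 1\{i\in I\}\,\psi(x).$$

Iteration (2) becomes

$$x_{k+1}=x_k-\eta b(x_k)-\eta\xi_k\psi(x_k)+\eta(\xi_k-p)\psi(w). \tag{15}$$

We also use the *reflected* iteration, in which the right side of (15) is replaced by its positive part.

In both iterations, $x_{k+1}$ is a nondecreasing, $(1-a)$-Lipschitz function of $x_k$. As before, let $y_k$ be the run from $0$ with the same snapshot and indices. Let $(X,Y)=(x_m,y_m)$ for VR-SGD and $(X,Y)=(\bar x,\bar y)$ for Prox-SVRG, so that $X$ is the next starting point. On every sample path,

$$|\bar x-\bar y|\le\frac{|x_0|}\tau,\qquad|X-Y|\le\sqrt\theta\,|x_0|\le\frac{|x_0|}\tau,\qquad x_k\ge y_k\ \text{ if }x_0\ge0. \tag{16}$$

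The next lemma says that averaging does not remove the fluctuations. Its proof is in Appendix A.

**Lemma 5 (Biased fluctuations).** *Let $\tau\ge6$ and $\sigma=\psi(w)\sqrt{\eta p/\mu}$. For both iterations, $\mathbb Ey_k^2\le2\sigma^2$ for all $k$. Moreover, for every $z>0$,*

$$\min\{\mathbb Ey_m,\mathbb E\bar y\}\ge\frac\sigma{60}-\frac{p\psi(z)}\mu-\frac{2\sigma^2}z. \tag{17}$$

**Lemma 6 (The cost of a large learning rate).** *For both methods, $\rho(\mathcal S)\gtrsim h$ and $\rho(\mathcal R)\gtrsim h$.*

*Proof.* Take $p\in[1/\kappa,2/\kappa]$, $\psi(x)=10^{-6}Lx_+$, and $\tilde x^0=1$. For $\mathcal S$ we use (15). For $\mathcal R$ we use

$$f_i(x)=\tfrac12\big(\mu+10^{-6}L\,\mathbf 1\{i\in I\}\big)x^2-Lx,\qquad g(x)=L|x| .$$

For $x_k,w\in[0,1]$, the right side of (15) lies in $[-\eta L,1]$. Adding $\eta L$ and soft-thresholding at $\eta L$ returns its positive part. So this $\ell_1$-regularized problem follows the reflected iteration and stays in $[0,1]$.

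In both cases $\sigma=\beta w_+$, where $\beta=10^{-6}\sqrt{h\kappa p}\asymp\sqrt h$. If $\beta\tau<240\cdot480$, then $h\lesssim\sqrt h/\tau$ and $h\lesssim\tau^{-2}$, and Section 5.1 proves the claim. So assume $\beta\tau\ge240\cdot480$. In particular, $\tau\ge6$.

Taking $z=480\sigma$ in (17) gives $\mathbb E\bar y\ge\sigma/120$. This also holds when $\sigma=0$, since then $y\equiv0$. Let $W_s=\mathbb E(\tilde x^s)_+$ and $D_s=\mathbb E|x_0^{s+1}|$. By (16) and Lemma 5,

$$W_s\ge\frac\beta{120}W_{s-1}-\frac{D_{s-1}}\tau,\qquad D_s\le\sqrt2\,\beta W_{s-1}+\frac{D_{s-1}}\tau .$$

If $D_{s-1}\le480W_{s-1}$, then $W_s\ge\beta W_{s-1}/240$ and $D_s\le2\beta W_{s-1}\le480W_s$. Since $D_0=W_0=1$, induction gives $W_S\ge(\beta/240)^S$. The claim follows from $\mathbb E\Delta(\tilde x^S)\ge\mu W_S^2/2$. ∎

Together with Section 5.1, this proves part (b) for $\mathcal R$.

### 5.3 The Staircase Objective

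**Lemma 7 (The two-epoch cycle).** *Let $\nu=\min\{\tau,\kappa\}$ and $\Gamma=\sqrt{h\nu}/\tau$. For both methods, $\rho(\mathcal S)\gtrsim\Gamma$.*

*Proof.* Fix $\delta=1/25600$, and let $M$ be a sufficiently large absolute constant. We already know that $\rho(\mathcal S)\gtrsim h+\theta$, so we may assume

$$\Gamma\ge M(h+\theta). \tag{18}$$

Then $\sqrt{h\nu}=h\nu/(\tau\Gamma)\le1/M$ and $e^{-2\tau}\le\theta\le1/M$. In particular, $\tau\ge6$ and $\nu\ge6$.

**Construction.** Choose $p\in[\nu/(4\kappa),\nu/(2\kappa)]\subset[1/\kappa,1/2]$, and put

$$\gamma=\frac{\sqrt{h\kappa p}}8,\qquad\lambda=\frac{\delta\gamma}\tau\ge\frac{\delta\Gamma}{16}.$$

We have $\gamma\le1/M$ and, by (18), $\theta/\lambda\le16/(\delta M)$. Thus $\gamma$, $\lambda$, $\theta$ and $\theta/\lambda$ are all as small as we wish.

For $j\ge0$ let $\ell_j=\lambda^j$, $G_j=L\ell_j/8$, and $\sigma_j=\gamma\ell_j$. Let $\psi$ be the continuous function that is

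- zero on $(-\infty,0]$ and equal to $G_0$ on $[1,\infty)$;
- equal to $G_{j+1}$ on $[\ell_{j+1},\ell_j/2]$ for each $j\ge0$;
- affine on $[\ell_j/2,\ell_j]$ for each $j\ge0$.

It is nondecreasing, and its slope is at most $2G_j/\ell_j=L/4$. When $\psi(w)=G_j$, the quantity $\sigma$ of Lemma 5 equals $\sigma_j$. We also have

$$\ell_{j+1}=\frac{\delta\sigma_j}\tau,\qquad\frac{pG_{j+1}}\mu\le\frac{\nu\ell_{j+1}}{16}\le\frac{\delta\sigma_j}{16}. \tag{19}$$

The pairs $(x_0,w)$ at the beginnings of the epochs form a Markov chain. Put $U_j=(4+801\sqrt\theta/\lambda)\sigma_j$, and define the sets of states

$$\begin{aligned}\mathsf A_j&=\{\,\sigma_j/800\le x_0\le801\sigma_j,\ \ w\le\ell_j/2\,\}&&(j\ge0),\\ \mathsf B_j&=\{\,|x_0|\le U_j,\ \ \ell_j\le w\le\ell_{j-1}/2\,\}&&(j\ge1).\end{aligned}$$

In $\mathsf A_j$ the starting point carries the error, and in $\mathsf B_j$ the snapshot carries it.

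**Step 1: from $\mathsf A_j$, the chain moves to $\mathsf B_{j+1}$ with probability at least $1/2$.**

Let $R=\sigma_j/800\le\ell_j/2$. Both $\psi(w)$ and $\psi(R)$ lie in $[0,G_{j+1}]$. Monotonicity of (15) in $x_k$ gives

$$x_{k+1}\ge\min\{x_k,R\}-aR-\eta(\xi_k+p)G_{j+1}. \tag{20}$$

Consider the three events

$$\eta G_{j+1}\sum_{k<t}(\xi_k+p)\le\frac R4,\qquad\frac1m\sum_{k=1}^m|y_k|\le\ell_{j+1},\qquad|Y|\le4\sigma_{j+1}.$$

By (19) and $at\le1/4$, the left side of the first event has mean at most $25\delta R$. By Lemma 5, $\mathbb Ey_k^2\le2\sigma_{j+1}^2$. Markov's inequality shows that the events fail with probabilities at most $100\delta$, $2\gamma^2$ and $1/8$. So all three hold with probability at least $1/2$.

Suppose they hold. Since $x_0\ge R$, (20) gives $x_k\ge R/2$ for $k\le t$. For $k>t$ we use $x_k\ge y_k$. Therefore

$$\bar x\ge\frac{tR}{2m}-\ell_{j+1}\ge\frac{\sigma_j}{12800\,\tau}-\ell_{j+1}=\ell_{j+1},$$

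where the equality uses (19) and the value of $\delta$. By (16),

$$\bar x\le\ell_{j+1}+\frac{801\sigma_j}\tau\le802\gamma\ell_j\le\frac{\ell_j}2,\qquad|X|\le4\sigma_{j+1}+801\sqrt\theta\,\sigma_j=U_{j+1}.$$

Hence $(X,\bar x)\in\mathsf B_{j+1}$.

**Step 2: from $\mathsf B_j$, the chain moves to $\mathsf A_j$ with probability at least $\pi_0=1/200000$.**

Now $\psi(w)=G_j$. Apply (17) with $z=\ell_j/2$ and use (19):

$$\mathbb EY\ge\Big(\frac1{60}-\frac\delta{16}-4\gamma\Big)\sigma_j\ge\frac{\sigma_j}{100},\qquad\mathbb EY^2\le2\sigma_j^2 .$$

Let $E$ be the event $\sigma_j/400\le Y\le800\sigma_j$. Then

$$\frac{\sigma_j}{100}\le\mathbb EY\le\frac{\sigma_j}{400}+800\sigma_j\,\mathbb P(E)+\frac{\mathbb EY^2}{800\sigma_j},$$

so $\mathbb P(E)\ge1/160000$. Also $\mathbb P(\bar y>\ell_j/4)\le32\gamma^2$. Thus, with probability at least $\pi_0$, both $E$ and $\bar y\le\ell_j/4$ hold.

For large $M$, (16) gives

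$$|X-Y|\le\Big(4\sqrt\theta+\frac{801\theta}\lambda\Big)\sigma_j\le\frac{\sigma_j}{800},\qquad|\bar x-\bar y|\le\Big(\frac{4\gamma}\tau+\frac{801\sqrt\theta}\delta\Big)\ell_j\le\frac{\ell_j}4 .$$

So on this event $(X,\bar x)\in\mathsf A_j$.

**Conclusion.** Start from $\tilde x^0=\sigma_0$, which places the chain in $\mathsf A_0$. After $2j-1$ epochs the chain is in $\mathsf B_j$ with probability at least $(\pi_0/2)^j$. Hence

$$\mathbb E\Delta(\tilde x^{2j-1})\ge\frac\mu2\Big(\frac{\pi_0}2\Big)^j\lambda^{2j}\qquad(j\ge1).$$

It follows that $\rho(\mathcal S)\ge\lambda\sqrt{\pi_0/2}\gtrsim\Gamma$. ∎

Section 5.1 and Lemmas 6 and 7 give part (b) for $\mathcal S$ and $\mathcal G$. This completes the proof of Theorem 1.

## 6 Conclusions

We determined the worst-case convergence factors of VR-SGD and Prox-SVRG as functions of the learning rate, the epoch length and the condition number. The linear rate of VR-SGD needs no assumption on its last iterate. Its tuned order $\sqrt{\kappa/m}$ improves to $(\kappa/m)^{2/3}$ for regularized least squares and to $\kappa/m$ for quadratics. For general smooth losses and $m\le\kappa^3$ it cannot be improved, even in one dimension.

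The results concern the expected gap, constant learning rates $\eta\le1/L$, and strongly convex objectives. We have not optimized the absolute constants, so the bounds are informative when $m/\kappa$ is large. They describe worst cases and do not rule out faster convergence on a particular data set.

## Appendix A: Proof of Lemma 5

Put $G=\psi(w)$, so that $\eta^2pG^2=a\sigma^2$. If $G=0$, then $y\equiv0$ and there is nothing to prove.

**Second moment.** Let $D=b(y_k)+\xi_k\psi(y_k)$. It has the sign of $y_k$, and $|D|\le L|y_k|/2$. Hence $D^2\le Ly_kD/2$. Reflection can only decrease $y_{k+1}^2$, so in both iterations

$$\mathbb E_ky_{k+1}^2\le y_k^2-2\eta y_k\mathbb E_kD+2\eta^2\mathbb E_kD^2+2a\sigma^2\le(1-a)y_k^2-\eta p\,y_k\psi(y_k)+2a\sigma^2 .$$

Unrolling this recursion gives

$$\mathbb Ey_k^2+\eta p\sum_{j<k}(1-a)^{k-1-j}\,\mathbb E[y_j\psi(y_j)]\le2\sigma^2. \tag{21}$$

All terms are nonnegative, which proves the first claim.

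**Decomposition.** Define

$$v_k=\eta G\sum_{j<k}(1-a)^{k-1-j}(\xi_j-p),\qquad H_k=\eta\sum_{j<k}(1-a)^{k-1-j}\xi_j\psi(y_j)\ge0 .$$

For all $y$ we have $\psi(y)\le\psi(z)+y\psi(y)/z$. With (21), this gives

$$\mathbb EH_k\le\frac{p\psi(z)}\mu+\frac{2\sigma^2}z. \tag{22}$$

For $k\ge1/a$,

$$V_k:=\mathbb Ev_k^2=\sigma^2(1-p)\frac{1-(1-a)^{2k}}{2-a}\ge\frac{\sigma^2}5 .$$

The summands of $v_k$ are independent, centered, and bounded by $\eta G$. Since $p\ge1/\kappa\ge a$, we have $\eta^2G^2\le\sigma^2\le5V_k$. Therefore $\mathbb Ev_k^4\le3V_k^2+\eta^2G^2V_k\le8V_k^2$. Hölder's inequality gives $\mathbb E|v_k|\ge V_k^{3/2}/(\mathbb Ev_k^4)^{1/2}\ge\sigma/\sqrt{40}$. Since $v_k$ is centered,

$$\mathbb E(v_k)_+=\mathbb E(v_k)_-\ge\sigma/13\qquad(k\ge1/a). \tag{23}$$

**The reflected iteration.** By induction, $y_k\ge v_k-H_k$. Also $y_k\ge0$. Hence $y_k\ge(v_k)_+-H_k$.

**Iteration (15).** Since $b(y)=\mu y-\mu y_-$, we have $y_k=v_k+N_k-H_k$, where

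$$N_0=0,\qquad N_{k+1}=(1-a)N_k+a(y_k)_- .$$

Thus $N_k\ge0$ and $(y_k)_-\ge(v_k)_--N_k$. By (23), for $k\ge1/a$,

$$\mathbb EN_{k+1}\ge(1-2a)\mathbb EN_k+a\sigma/13.$$

If $k\ge3/a$, then $k-\lceil1/a\rceil\ge3/(2a)$, and so $\mathbb EN_k\ge(1-e^{-3})\sigma/26\ge\sigma/30$.

In both iterations, therefore, $\mathbb E(y_k+H_k)$ is nonnegative for all $k$ and at least $\sigma/30$ for $k\ge3/a$. Since $\tau\ge6$, the latter range contains $k=m$ and at least half of $\{1,\dots,m\}$. Together with (22), this proves (17). ∎

## Appendix B: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* If $\tau<1$, then (14) gives $\rho\gtrsim1$. Otherwise Theorem 1 applies. Substituting $\tau=h/r$ gives

$$\frac h\tau=r,\qquad\frac1{\tau^2}=\frac{r^2}{h^2},\qquad\frac{\sqrt h}\tau=\frac r{\sqrt h},\qquad\frac{\sqrt{h\min\{\tau,\kappa\}}}\tau=\min\Big\{\sqrt r,\ r\sqrt{\frac\kappa h}\Big\}.$$

The lower bounds follow from $r/\sqrt h\ge r$, from $h+r^2/h^2\ge r^{2/3}$, and from $h+c/\sqrt h\ge c^{2/3}$ with $c=r$ or $c=r\sqrt\kappa$. Note that $(r\sqrt\kappa)^{2/3}=\kappa/m^{2/3}$, which is at least $\sqrt r$ exactly when $m\le\kappa^3$.

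The upper bounds follow by inserting the listed values of $h$, all of which satisfy $\tau\ge1$. For VR-SGD, use $e^{-2\tau}\le r^2$ in the third row and $e^{-2\tau}\le\tau^{-2}$ in the other rows. ∎

*Proof of Corollary 2.* Let $N=\ln(n/\kappa)$. For the upper bound, take $m=\lceil n/N\rceil$ and tune $\eta$ as in Corollary 1. Then $1+m/n=1+o(1)$ and $\ln(1/\rho)\ge(N-\ln N)/c_*-O(1)$.

For the lower bound, first let $m\le n$. Corollary 1, or (14) if $m<3\kappa$, gives $\ln(1/\rho)\le N/c_*+O(1)$.

Now let $u=m/n>1$. On every class $\rho\gtrsim\kappa/m$. So for an absolute constant $C\ge2$,

$$\ln(1/\rho)\le N+C+\ln u\le\tfrac12(N+C)(1+u).$$

Hence $(1+u)/\ln(1/\rho)\ge2/(N+C)$. This suffices because $c_*\le2$. ∎

## Appendix C: Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Take the instance of Lemma 4 with $L/8$ in place of $\mu$. Its parameters are $\kappa'=8$ and $\tau'=hm/8\ge1/h$. Add a second coordinate on which every component has curvature $\mu$ and minimizer $0$, and start from $(1,0)$. The second coordinate remains zero.

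Lemma 4 gives $\mathbb E\Delta(x_0^2)\ge(h/100)\Delta(\tilde x^0)$. The first inequality of (13), applied to the first coordinate, gives

$$\mathbb E\Delta(\tilde x^1)\lesssim\Big(\frac h{\tau'}+\frac1{\tau'^2}\Big)\Delta(\tilde x^0)\le\frac{2h}{\tau'}\Delta(\tilde x^0).$$

So (5) at $s=2$ forces $K\gtrsim\tau'\asymp hm=\kappa\tau$. The factor (6) is at least $K/\tau\gtrsim\kappa$. ∎

*Proof of Corollary 4.* For $k\ge\lfloor m/2\rfloor$, Lemmas 2 and 3 give

$$\mu\mathbb E\|x_k-x^*\|^2\lesssim e^{-\tau/4}P+hB(w).$$

The proof of (10) holds for any number of steps. Applying it to the last $\lceil m/2\rceil$ steps shows that the expected gap of the new snapshot satisfies the same bound, up to a constant. Since $B\le\Delta$, the quantity $\mathbb E\Delta(\tilde x^s)+P_s$ is multiplied by $O(h+e^{-\tau/4})$ in each epoch. ∎
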